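# The Price of Feasible, Monotone Real-Time Optimization When the Plant Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sufficient conditions for feasibility and optimality (SCFO) of Bunin, François and Bonvin can be imposed on any real-time optimization (RTO) algorithm. They certify, from local measurements, that the next experiment will be safe and will lower the cost. We ask how fast an algorithm that knows the plant exactly can be under these conditions. For smooth plants with $n$ inputs and uniformly regular constraints, we prove that the worst-case number of experiments needed to bring the Karush–Kuhn–Tucker (KKT) residual below $\varepsilon$ is $\Theta(\varepsilon^{-2+1/n})$, for every fixed $n$. The lower bound extends to every method, deterministic or randomized, that guarantees a nonincreasing cost. The upper bound improves on the classical $\varepsilon^{-2}$ in every dimension. Its proof spans a slow descent path by a surface, modulo 2, and finds shortcuts along the contours of the cost on that surface.

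## 1. Real-Time Optimization with a Perfect Algorithm: Problem, Known Bounds, and Main Result

When a process is optimized by experimenting on it, every trial input is actually applied. One therefore wants each trial to be safe and to improve on the last. Consider the problem

$$
\underset{u\in\mathcal I=[0,1]^n}{\text{minimize}}\ \ \phi(u)\qquad\text{subject to}\quad g_j(u)\le 0,\quad j=1,\dots,m. \tag{1}
$$

At iteration $k$, an RTO algorithm proposes a target $u_k+d_k\in\mathcal I$. The input $u_{k+1}=u_k+K_kd_k$ is then applied, with a filter gain $K_k\in(0,1]$. Given Lipschitz constants $\kappa_{ji}$ for the constraints and a quadratic upper bound $\overline Q$ for the cost, the SCFO of Bunin et al. (2013) read

$$
K_k\sum_i\kappa_{ji}|d_{k,i}|\le -g_j(u_k)\quad\text{for all } j\le m, \tag{2a}
$$

$$
\nabla g_j(u_k)^Td_k\le-\delta_0\quad\text{for all } j\le m \text{ with } g_j(u_k)\ge-\delta_0, \tag{2b}
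$$

$$
\nabla\phi(u_k)^Td_k\le-\delta_0,\qquad \delta_0\le K_k\le-2\,\frac{\nabla\phi(u_k)^Td_k}{d_k^T\overline Qd_k}-\delta_0. \tag{2c}
$$

The original conditions have several positive parameters. Lowering any of them weakens the conditions, so we have merged them into $\delta_0$. An *SCFO sequence* is a finite sequence of experiments that satisfies (2) for some $\delta_0>0$.

Write $g_{m+1},\dots,g_{m+2n}$ for the box constraint functions $-u_i$ and $u_i-1$. The same paper measures optimality by the KKT error

$$
\mathcal E(u)=\inf_{\mu\succeq0}\Big(\Big\|\nabla\phi(u)+\sum_{j=1}^{m+2n}\mu_j\nabla g_j(u)\Big\|^2+\sum_{j=1}^{m+2n}\big(\mu_jg_j(u)\big)^2\Big).
$$

We call $u$ an *$\varepsilon$-KKT point* if it is feasible and $\mathcal E(u)\le\varepsilon^2$.

This framework separates proposing a step from certifying it. The algorithm may use any model, while the certificate uses only the current measurements and two global bounds. So suppose that the model is exact and is used in the best possible way. *How many experiments does certification still cost?* The answer limits what any modeling effort can achieve.

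The closest results known to us fall into three groups.

- **Feasible-side methods.** Bunin et al. (2013, 2014) analyze the SCFO for an arbitrary algorithm. Later safe methods come with polynomial iteration bounds (Usmanova et al., 2022). These include a bound of order $\varepsilon^{-2}$, the classical rate of gradient descent (Guo et al., 2023).
- **Unrestricted queries in $\mathbb R^n$.** The rate $\varepsilon^{-2}$ is optimal in high dimension (Carmon et al., 2020). It is already optimal for $n\ge7$ (Zhou et al., 2026), and up to logarithms for $n=6$ (Ou et al., 2026).
- **Unrestricted queries in a box.** Much faster methods exist here (Vavasis, 1993; Bubeck and Mikulincer, 2020). For $n\ge2$, $O(\varepsilon^{-2+4/(n+1)})$ queries suffice. This exponent is optimal for deterministic methods when $n=2$ (Hollender and Zampetakis, 2023) and when $n\ge4$ (Ou et al., 2026). These methods are free to test points that are worse than the current one.

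All of these lower bounds work by hiding information, so they say nothing about an algorithm that knows the plant.

Fix $n\ge1$, $m\ge0$, $L\ge1$ and $0<\sigma\le1/(4n)$, together with $\kappa_{ji}>L$ and $\overline Q\succeq L\,\mathrm{Id}$. Define the *slack* $s(u)=\min_{j\le m+2n}(-g_j(u))$. A *plant* consists of $\phi,g_1,\dots,g_m$ and an initial point $u_0$ that satisfy the following assumptions.

- **A1:** The functions $\phi$ and $g_j$ are twice continuously differentiable on $\mathcal I$, with gradients and Hessians of norm at most $L$.
- **A2:** $s(u_0)\ge\sigma$.
- **A3:** At each feasible $u$ there is a vector $v$ with $\|v\|\le1$ such that $\nabla g_j(u)^Tv\le-\sigma$ for all $j\le m+2n$ with $g_j(u)\ge-\sigma$.

Assumption A3 is a uniform Mangasarian–Fromovitz condition. The feasible set need not be convex or simply connected.

**Theorem 1 (Number of Experiments for a Perfect RTO Algorithm).** Let $\mathcal N(\varepsilon)$ be the least $N$ such that every plant has an SCFO sequence of at most $N$ steps from $u_0$ to an $\varepsilon$-KKT point. There are $c,C>0$, depending only on the fixed data above, such that for all sufficiently small $\varepsilon$,

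$$
c\,\varepsilon^{-2+1/n}\le\mathcal N(\varepsilon)\le C\,\varepsilon^{-2+1/n}.
$$

For box constraints, the exponents of $1/\varepsilon$ compare as follows.

| | $n=2$ | $n=4$ | $n\ge4$ |
|---|---|---|---|
| Unknown plant, unrestricted deterministic queries | $1/2$ | $6/5$ | $2-4/(n+1)$ |
| Known plant, SCFO enforced | $3/2$ | $7/4$ | $2-1/n$ |

Section 2 sets up the tools for working inside the feasible set. Sections 3 and 4 prove the lower and upper bounds, and Section 5 discusses their meaning. Two routine proofs are placed in the appendix.

## 2. Mathematical Preliminaries

Norms are Euclidean. The letters $c$ and $C$ denote positive constants that depend only on the fixed data and may change from line to line. We write $\Omega_a=\{u\in\mathcal I:s(u)\ge a\}$.

We use two standard facts about Lipschitz maps (Evans and Gariepy, 1992). They are differentiable almost everywhere. Also, a Lipschitz map $\Phi$ from a measurable set $U\subset\mathbb R^2$ to $\mathbb R^2$ satisfies $\operatorname{area}\Phi(U)\le\int_U|\det D\Phi|$.

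Assumption A3 provides a direction along which lost slack can be recovered.

**Lemma 1 (Inward Push).** There are constants $r_1,b_1>0$ and a smooth vector field $\nu$ on $\mathbb R^n$, bounded by $C$ together with its first two derivatives, with the following properties. For every $y\in\mathcal I$ within distance $r_1$ of $\Omega_0$:

(i) $\nabla g_j(y)^T\nu(y)\le-1$ whenever $g_j(y)\ge-\sigma/2$;

(ii) if $0\le a\le\sigma/8$, $0\le b\le b_1$ and $s(y)\ge a-b/4$, then $y+b\nu(y)\in\Omega_{a+b/2}$.

In addition:

(iii) the set $\{0<s\le a\}$ has volume at most $Ca$ for every $a>0$.

*Proof.* See the appendix. $\square$

Let $\delta\in(0,\sigma/16]$ be small, and let $f=\eta\phi$ for a small constant $\eta$ fixed below. The following metric treats a move of length $r$ and a cost change of $r^2$ as comparable:

$$
\rho(x,y)=\max\big\{\|x-y\|,\ |f(x)-f(y)|^{1/2}\big\}.
$$

**Definition 1 (Feasible Triangles and Edges).** Let $x_1,x_2,x_3\in\Omega_{2\delta}$. Their *triangle* is the map $X$ on the standard two-dimensional simplex $\Delta$ given by

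$$
X(\lambda)=y+b\,\nu(y),\qquad y=\sum_i\lambda_ix_i,\qquad b=2L\sum_{i<j}\lambda_i\lambda_j\,\rho(x_i,x_j)^2.
$$

Its *size* is $r=\max_{i,j}\rho(x_i,x_j)$. The restriction of $X$ to a side depends only on the two endpoints. It is called their *edge*, and is parameterized by $[0,1]$.

**Lemma 2 (Bounds on Triangles and Edges).** There is a constant $r_0\in(0,1]$ such that the following holds for all sufficiently small $\eta$. For a triangle of size $r\le r_0$, with $F=f\circ X$:

(i) $X(\Delta)\subset\Omega_{2\delta}$, and $s(X(\lambda))\ge\rho(x_i,x_j)\sqrt{\delta\lambda_i\lambda_j}$ for $i\ne j$;

(ii) $\|DX\|\le Cr$ and $\|\nabla F\|+\|\nabla^2F\|\le Cr^2$;

(iii) on an edge from $x$ to $y$ we have $\|X'\|\le2\rho(x,y)$, and if $h=f(x)-f(y)\ge\rho(x,y)^2/32$, then $F'\le-h/2$.

*Proof.* See the appendix. $\square$

We fix $\eta$ so that Lemma 2 holds and

$$
\max_{\mathcal I}f-\min_{\mathcal I}f\le r_0^2,\qquad 1/\eta\ge L/2+\|\overline Q\|. \tag{3}
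$$

## 3. Lower Bound on the Number of Experiments

We first explain what a slow plant has to prevent. We then construct one, and apply it to the SCFO and to monotone methods in general.

### 3.1. Approaches to Slowing an Algorithm Down

The usual hard instance is a long winding valley, as in Vavasis (1993). A well-informed algorithm need not follow the valley floor, however. It can stay high on a bank while the floor drops away, and then cut across the bends.

We prevent this by placing a ditch across the whole box before each obstacle. Crossing the ditch removes any height that has been saved. The obstacle is a wall of thickness of order $w$, pierced by one tunnel that is coiled to fill a fixed fraction of the wall.

### 3.2. A Plant Without Shortcuts

**Theorem 2 (Slow Plant).** Let $\gamma>0$. For all sufficiently small $\varepsilon$ there is a plant with $g_1=\dots=g_m\equiv-1$ and $\|\nabla\phi\|,\|\nabla^2\phi\|\le L/2$ that has the following property. Every sequence $u_0,\dots,u_N$ in $\mathcal I$ with

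$$
\phi(u_k)-\phi(u_{k+1})\ge\gamma\|u_{k+1}-u_k\|^2\quad\text{for all } k<N \tag{4}
$$

and $\mathcal E(u_N)\le\varepsilon^2$ has $N\ge c_\gamma\,\varepsilon^{-2+1/n}$.

*Proof.* Translate the box to $[-\frac12,\frac12]^n$ and put $u_0=0$. Assumptions A2 and A3 hold, with $v_i=-\operatorname{sign}(u_i)/\sqrt n$ in A3.

Suppose $u,u+v\in\mathcal I$. All constraints are affine, so $\nabla g_j^Tv\le-g_j(u)$. For any $\mu\succeq0$ this gives

$$
-\nabla\phi^Tv\le\sqrt n\,\Big\|\nabla\phi+\sum_j\mu_j\nabla g_j\Big\|+\sum_{j>m}\mu_j|g_j|.
$$

By the Cauchy–Schwarz inequality,

$$
-\nabla\phi(u)^Tv\le\sqrt{3n\,\mathcal E(u)}. \tag{5}
$$

For $n=1$, take $\phi(u)=-8\varepsilon u$. By (5) with $v=1/4$, we have $\mathcal E(u)>\varepsilon^2$ for $u\le1/4$. By (4), each step has length at most $8\varepsilon/\gamma$. This proves the case $n=1$.

Now let $n\ge2$. Write $u=(y,z)\in\mathbb R^{n-1}\times\mathbb R$, and let $w=1/(40k_0)$ for a large integer $k_0$.

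*The tunnel.* Consider the following simple path in the lattice $w\mathbb Z^n$, repeated with period $10w$ in $z$. It climbs the axis $y=0$ from $z=0$ to $z=5w$. At that height it snakes through all lattice points with $y\in[0,\frac14]^{n-1}$. It then moves up to $z=6w$, returns to the axis by a shortest lattice path, and climbs to $z=10w$.

Round every corner, within distance $w/4$ of it, by a scaled copy of one fixed smooth arc. The resulting curve $\Gamma$ has length $\Lambda$ per period, with $cw^{2-n}\le\Lambda\le Cw^{2-n}$.

For a small constant $\omega$, put $\tau(u)=\operatorname{dist}(u,\Gamma)/(\omega w)$ and call $\{\tau<1\}$ the *tube*. After scaling by $1/w$, the curve has finitely many local shapes, and its nonadjacent pieces are uniformly separated. The nearest-point projection onto $\Gamma$ is therefore smooth in the tube. Let $\ell(u)$ be the signed arc length from the origin to the nearest point. Then

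$$
\tfrac12\le\|\nabla\ell\|\le2,\qquad\|\nabla^2\ell\|\le C/w,\qquad\nabla\ell\perp\nabla\tau.
$$

Call the slab $10k+4\le z/w\le10k+7$ the *$k$-th wall*. Outside the walls, the tube is a straight cylinder around the axis.

*The cost.* Choose a smooth $10$-periodic function $\vartheta$ with $2\le\vartheta\le12$, $\vartheta(0)=2$, and $\vartheta=12$ on $[4,7]$. Choose a smooth nonincreasing function $\beta$ with $\beta(\tau)=1-\tau^2$ for $\tau^2\le1/2$ and $\beta(\tau)=0$ for $\tau\ge0.9$. Define

$$
H=-\frac{w^2\ell}{\Lambda},\qquad B=w^2\Big(\vartheta\big(\tfrac zw\big)-\frac z{10w}\Big)+\frac{w^n}{n}\sqrt{\|y\|^2+w^2},
$$

and let $\psi=\beta(\tau)H+(1-\beta(\tau))B$, with $\psi=B$ outside the tube.

The last term of $B$ lies in $[0,w^2]$. For $10k\le z/w\le10k+10$, both $H/w^2$ and $-z/(10w)$ lie in $[-k-1,-k]$. Hence

$$
w^2\le B-H\le14w^2\quad\text{in the tube.} \tag{6}
$$

For $i=1,2$, the derivatives of order $i$ of $\beta(\tau)$ are $O(w^{-i})$, and those of $B$ and $H$ are $O(w^{2-i})$. So the gradient and Hessian of $\psi$ are bounded independently of $w$. Put $\phi=a\psi$, with a constant $a>0$ that brings both bounds below $\min\{\gamma,L/2\}$.

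Along a step $d$ that satisfies (4), the derivative of $t\mapsto\phi(u_k+td)$ differs from its mean by at most $\gamma\|d\|^2$. It is therefore nonpositive, and $\psi$ is nonincreasing along the polygon $u_0u_1\cdots u_N$. Let $\Pi$ be this polygon, stopped when it first reaches $z=1/4$, if it does. Since $\psi(0)=0$ and $\psi>0$ for $z<0$, we have $z\ge0$ on $\Pi$.

*Walls can be crossed only through the tube.* Before entering the $k$-th wall, $\Pi$ meets the plane $z=10kw$, where $\psi\le B\le(3-k)w^2$. At points of that wall with $\beta\le1/2$,

$$
\psi\ge\tfrac12\big((-k-1)+(11-k)\big)w^2=(5-k)w^2.
$$

So $\beta>1/2$ wherever $\Pi$ is in a wall.

*The KKT error is large on $\Pi$.* Where $\beta>1/2$,

$$
\nabla\psi=\beta\nabla H+2\tau(B-H)\nabla\tau+\tau^2\nabla B,
$$

with the middle term read as zero on $\Gamma$. The first two terms are orthogonal. By (6), their sum has norm at least $\max\{\|\nabla H\|/2,\ 2\tau w/\omega\}$. We have $\|\nabla B\|\le Cw$ with $C$ independent of $\omega$, so for small $\omega$ the third term has norm at most $\tau w/\omega$. Thus $\|\nabla\psi\|\ge\|\nabla H\|/4\ge cw^n$. These points of $\Pi$ are at distance at least $1/8$ from the boundary of the box, so (5) gives $\sqrt{\mathcal E}\ge caw^n$.

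At all other points of $\Pi$, we are outside the walls, $\beta\le1/2$, and $\|y\|\ge\omega w/\sqrt2$. There $\beta$ is nonincreasing in $\|y\|$. By (6), the derivative of $\psi$ in the direction $(y/\|y\|,0)$ is at least half that of $B$, and hence at least $cw^n$. Applying (5) with $v=(-y/(4\|y\|),0)$ again gives $\sqrt{\mathcal E}\ge caw^n$.

*Counting steps.* Choose the largest $k_0$ for which this lower bound exceeds $\varepsilon$. Then $w$ is of order $\varepsilon^{1/n}$, and $\Pi$ must reach $z=1/4$. It therefore crosses $k_0$ walls inside the tube. Each crossing changes $\ell$ by $\Lambda-7w$, so $\Pi$ has length at least $cw^{1-n}$.

Discard the last step of $\Pi$, which has length at most $\sqrt n$. Since $\psi\ge-w$ on $\Pi$, the remaining steps lower $\phi$ by at most $aw$ in total. By (4) and the Cauchy–Schwarz inequality,

$$
(cw^{1-n})^2\le Naw/\gamma.
$$

Hence $N\ge c_\gamma w^{1-2n}\ge c_\gamma\varepsilon^{-2+1/n}$. $\square$

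### 3.3. Consequences for the SCFO and for Other Monotone Methods

By (2c), an SCFO step $e=K_kd_k$ satisfies $\nabla\phi(u_k)^Te\le-L\|e\|^2/2$. On the plant of Theorem 2, this implies (4) with $\gamma=L/4$. The lower bound of Theorem 1 follows.

A less conservative certificate would not change the exponent.

**Corollary 1 (Any Guarantee of Monotonicity Has This Price).** Consider a method, possibly randomized, that observes the values and any existing derivatives of the plant functions at its experiments. Suppose that on every plant it almost surely satisfies $\phi(u_{k+1})\le\phi(u_k)$ for all $k$. Then on some plant it almost surely needs at least $c\,\varepsilon^{-2+1/n}$ experiments to apply an $\varepsilon$-KKT point.

*Proof.* Let $\chi$ be a smooth function supported in the open unit ball and equal to $1$ on the ball of radius $1/2$. Choose a constant $c_0>0$ such that, for all $x$ and all $0<r\le\sqrt n$, the bump $c_0r^2\chi((\cdot-x)/r)$ has gradient and Hessian bounded by $L/2$.

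Take the plant of Theorem 2 with $\gamma=c_0/16$. Adding one bump with rational $x$ and $r$ gives countably many further plants. For almost every random seed, the method is monotone on all of them.

Fix such a seed and run the method on $\phi$. Let $u_i$ be an earlier experiment nearest to $u_{k+1}$, at distance $d$. If $d>0$, choose a rational $r\in[d/4,d/2]$ and a rational $x$ within $r/2$ of $u_{k+1}$. This bump vanishes near $u_0,\dots,u_k$, so the method also chooses $u_{k+1}$ on the perturbed plant. Therefore

$$
\phi(u_{k+1})+\gamma d^2\le\phi(u_k)\le\phi(u_i).
$$

The same inequality holds if $d=0$. Tracing back through nearest predecessors joins $u_0$ to $u_N$ by at most $N$ steps that satisfy (4). $\square$

## 4. Upper Bound on the Number of Experiments

We begin with an ordinary descent path, which may need $\delta^{-2}$ steps. We then introduce the least cost $V$ of traveling to each point. An area estimate shows that $V$ cannot vary much along most contours of $f$. Finally, we use contours to compare the values of $V$ on the slow path with its values on a set of bounded length.

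### 4.1. A Reference Path

**Lemma 3 (Reference Path).** There are points $p_0=u_0,p_1,\dots,p_N\in\Omega_{2\delta}$ such that:

(i) $\mathcal E(p_N)\le C\delta^2$;

(ii) $\delta^2/2\le f(p_k)-f(p_{k+1})\le\delta^2$ and $\rho(p_k,p_{k+1})\le4\delta$;

(iii) if $n\ge2$ and $0<r\le1$, every subset of $\{p_k\}$ that is $r$-separated for $\rho$ has at most $Cr^{-n}$ points.

*Proof.* Call a move from $x$ to $x'$ within $\Omega_{2\delta}$ *productive* if

$$
f(x)-f(x')\ge\max\{\|x-x'\|^2,\delta^2\}.
$$

Starting from $u_0$, make productive moves until none is available. This happens after finitely many moves, at a point $x$.

Let $J=\{j:g_j(x)\ge-(2+L)\delta\}$. Choose $\mu\succeq0$ to minimize the norm of

$$
e=\nabla\phi(x)+\sum_{j\in J}\mu_j\nabla g_j(x).
$$

Optimality gives $\nabla g_j(x)^Te\ge0$ for $j\in J$, and $\nabla\phi(x)^Te=\|e\|^2$.

If $e\ne0$, the point $y=x-\delta e/\|e\|$ lies in $\mathcal I$ and has $s(y)\ge2\delta-L\delta^2/2$. By Lemma 1(ii), the point $x'=y+2L\delta^2\nu(y)$ lies in $\Omega_{2\delta}$. Moreover,

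$$
\|x'-x\|\le2\delta,\qquad\phi(x')\le\phi(x)-\delta\|e\|+C\delta^2.
$$

This move is not productive, so $\|e\|\le C\delta$. By Lemma 1(i), $\sum_J\mu_j\le(\nabla\phi(x)-e)^T\nu(x)\le C$. Hence $\mathcal E(x)\le C\delta^2$.

Now take a sequence of productive moves $x_0=u_0,\dots,x_M=x$ with $M$ minimal. No move from $x_i$ to $x_j$ with $j\ge i+2$ is productive, so

$$
\rho(x_i,x_j)=\|x_i-x_j\|\quad\text{for } |i-j|\ge2. \tag{7}
$$

A move with drop $h=f(x_i)-f(x_{i+1})$ has $\rho(x_i,x_{i+1})=\sqrt h\le r_0$, by (3). By Lemma 2(iii), $f$ decreases along its edge, and an arc of that edge with drop $h'$ has length at most $4h'/\sqrt h$. Cut each edge into $\lceil h/\delta^2\rceil$ arcs of equal drop, and let the $p_k$ be their endpoints. This gives (i) and (ii).

For (iii), it suffices to cover the edges, for every $r\le1$, by $Cr^{-n}$ sets of $\rho$-diameter at most $Cr$. By (7), a Euclidean grid provides such a cover for the $x_i$ with even index, and another for those with odd index. Edges with $h\le r^2$ lie within $\rho$-distance $2r$ of some $x_i$. An edge with $h>r^2$ splits into at most $2h/r^2$ arcs of drop at most $r^2$ and length at most $4r$. The drops sum to at most $1$, so there are at most $2r^{-2}\le2r^{-n}$ such arcs. $\square$

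If $N=0$ there is nothing to prove, so assume $N\ge1$. Let $P$ be the path formed by the edges $p_kp_{k+1}$. By Lemma 2(iii), $f$ decreases strictly along $P$. We may thus parameterize $P$ by level, as $p(t)$, with

$$
f(p(t))=t,\qquad\|p(t)-p(t')\|\le32\,|t-t'|/\delta. \tag{8}
$$

### 4.2. The Cost of Travel

Fix $\alpha>0$ with $2\alpha L\le1$ and $2\alpha\|(\kappa_{j1},\dots,\kappa_{jn})\|\le1$ for all $j\le m$.

**Definition 2 (Travel Cost).** For $R\ge1$, the *price* of a move from $x$ to $y$ within $\Omega_\delta$ is

$$
\min\Big\{R\|x-y\|,\ \ \frac{\|x-y\|^2}{f(x)-f(y)}+\frac{\|x-y\|}{s(x)}\Big\},
$$

where the second entry is $+\infty$ unless $f(y)<f(x)$. Let $V(y)\in[0,\infty]$ be the infimum of the total price over finite sequences of moves from $u_0$ to $y$, each of price at most $\alpha$.

The two terms of the second entry reflect (2c) and (2a). The first entry only serves to regularize $V$. It ensures that $V(y)\le V(x)+R\|x-y\|$ whenever $\|x-y\|\le\alpha/R$. None of the constants below depends on $R$.

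**Lemma 4 (From Travel Cost to Experiments).** If $V(p_N)\le T$ for every $R$, then an SCFO sequence reaches $p_N$ in at most $C(T+1)$ steps.

*Proof.* Take a sequence of moves of total price at most $T+1$. Group it greedily into maximal blocks of price at most $\alpha$. Two consecutive blocks together cost more than $\alpha$, so there are at most $2(T+1)/\alpha+1$ blocks.

Consider a block from $x$ to $y$. The moves charged by the first entry have total length at most $\alpha/R$. Let $l$ be the total length of the other moves. The Cauchy–Schwarz inequality and the $L$-Lipschitz continuity of $s$ give

$$
l^2\le\alpha\big(f(x)-f(y)+C/R\big),\qquad l\le\alpha\big(s(x)+Ll+C/R\big).
$$

Let $R\to\infty$. By compactness of $\Omega_\delta$, the block endpoints converge along a subsequence. After deleting repeated points, we obtain a sequence in $\Omega_\delta$ from $u_0$ to $p_N$ whose steps $d_k=u_{k+1}-u_k\ne0$ satisfy

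$$
\|d_k\|^2\le f(u_k)-f(u_{k+1}),\qquad\|d_k\|\le2\alpha s(u_k).
$$

Take $K_k=1$. Condition (2a) holds by the choice of $\alpha$, and (2b) is vacuous for $\delta_0<\delta$. By (3),

$$
\nabla\phi(u_k)^Td_k\le-(1/\eta-L/2)\|d_k\|^2\le-d_k^T\overline Qd_k<0.
$$

So (2c) holds for small $\delta_0$. $\square$

Subdividing $P$ finely and using (8), we find a constant $C_1$ such that

$$
V(p(t'))\le V(p(t))+C_1(t-t')/\delta^2\quad\text{for } t'\le t. \tag{9}
$$

This recovers the classical bound $O(\delta^{-2})$. The improvement comes from the next estimate.

**Lemma 5 (Area Estimate).** Let $A:\mathbb R\to\mathbb R$ be Lipschitz and nonincreasing, and let $D\ge1/\delta$. Let $W$ be the function $V-A\circ f$ truncated to $[-D,D]$, and put $\Psi=(f,|W|):\Omega_\delta\to\mathbb R^2$. Then:

(i) for a triangle of size $r\le r_0$, $\operatorname{area}\Psi(X(\Delta))\le Cr^2\sqrt D$;

(ii) if $n=2$, $\operatorname{area}\Psi(\Omega_{2\delta})\le C\sqrt D$.

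*Proof.* The function $W$ is Lipschitz. Since $A$ is nonincreasing, a descending move of price at most $\alpha$ raises $W$ by at most that price. Folding the second coordinate does not increase area, so it suffices to bound the images under $(f,W)$.

Let $X$ be a smooth map from a planar open set into $\Omega_\delta$, with $\|DX\|\le M$. Put $F=f\circ X$, $U=W\circ X$ and $\theta=D^{-1/2}\le1$.

Consider a point where $U$ is differentiable and $\nabla F\ne0$. Let $e_1=\nabla F/\|\nabla F\|$, and let $e_2$ be a unit vector orthogonal to $e_1$ with $\nabla U^Te_2\ge0$. In the direction $e_2-\theta e_1$, the function $F$ decreases at rate $\theta\|\nabla F\|$, and $X$ moves at speed at most $2M$. Pricing short moves in this direction gives

$$
\nabla U^T(e_2-\theta e_1)\le\frac{4M^2}{\theta\|\nabla F\|}+\frac{2M}{s\circ X}.
$$

Multiplying by $\|\nabla F\|$, we obtain

$$
|\det(\nabla F,\nabla U)|\le\theta\,\nabla U^T\nabla F+\frac{4M^2}{\theta}+\frac{2M\|\nabla F\|}{s\circ X}. \tag{10}
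$$

This also holds where $\nabla F=0$, and hence almost everywhere.

For (i), integrate (10) over $\Delta$, with $M=Cr$. Integration by parts, $|U|\le D$ and Lemma 2(ii) bound the first term by $C\theta Dr^2$. The second term contributes $Cr^2/\theta$. For the third, apply Lemma 2(i) to a pair with $\rho(x_i,x_j)=r$. Since $(\lambda_i\lambda_j)^{-1/2}$ is integrable, this term contributes at most $Cr^2/\sqrt\delta$. All three bounds are at most $Cr^2\sqrt D$.

For (ii), let $X$ be the identity on $\{s>\delta\}$. Let $\chi$ be the function $s/\delta-1$ truncated to $[0,1]$. It equals $1$ on $\Omega_{2\delta}$ and vanishes where $s\le\delta$. Lemma 1(iii) gives

$$
\int\|\nabla\chi\|\le C,\qquad\int_{\Omega_\delta}\frac1s\le C\log(1/\delta).
$$

Multiply (10) by $\chi$ and integrate, treating the first term by parts. The result is at most $C(\theta D+1/\theta+\log(1/\delta))\le C\sqrt D$. $\square$

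### 4.3. Spanning the Reference Path by a Surface

Let $n\ge2$ and put $w=\delta^{1/n}$. We form sums of edges modulo 2. Here an edge is identified with its unordered pair of endpoints, and an edge with equal endpoints counts as zero.

The next construction pushes $P$ onto coarser and coarser nets, in the manner of Federer and Fleming (1960). Repeated edges cancel modulo 2, a device familiar from the construction of sweepouts (Guth, 2009).

**Lemma 6 (Filling Modulo 2).** There is a finite list of triangles of size at most $r_0$, with vertices among the $p_k$, whose boundaries sum to $P+Z$, where $Z$ consists of at most $C$ edges of $\rho$-length at most $r_0$. The triangles fall into two families, *fine* and *coarse*, whose sizes $r$ satisfy the following.

(i) For every interval $J$ of length $w^2$, the fine triangles on which $f$ takes a value in $J$ have $\sum r^2\le Cw^3/\delta$.

(ii) If $n\ge3$, the coarse triangles have $\sum r^2\le Cw^{2-n}$.

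*Proof.* The $\rho$-length of an edge means the $\rho$-distance between its endpoints. Triangles with a repeated vertex have zero boundary and are discarded.

*Skipping vertices.* Let $i_0$ be the largest integer with $2^{i_0}\delta\le w$. For $0\le i\le i_0$, let $P_i$ be the path of edges through $p_0,p_{2^i},p_{2\cdot2^i},\dots$ and finally $p_N$.

For $i<i_0$, the sum $P_i+P_{i+1}$ is the boundary of at most one triangle for each edge of $P_{i+1}$. These triangles have size at most $8\cdot2^i\delta\le4w$. By Lemma 2(ii), $f$ varies by at most $Cw^2$ on each. By Lemma 3(ii), those that meet the levels in $J$ have their vertex indices in one range of length $Cw^2/\delta^2$.

There are thus at most $Cw^2/(2^i\delta^2)$ of them, and they contribute at most $C2^iw^2$ to $\sum r^2$. Summing over $i$ gives $Cw^3/\delta$. We declare all these triangles fine.

*Passing to nets.* Put $Z_0=P_{i_0}$. For $i\ge1$, take a maximal $2^iw$-separated subset of $\{p_k\}$ for $\rho$, and add $p_0$ and $p_N$ to it. Let $\pi_i$ send each $p_k$ to a nearest point of this net. Define $Z_i$ by applying $\pi_i$ to the endpoints of the edges of $Z_{i-1}$ and reducing modulo 2.

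By induction, the edges of $Z_i$ have $\rho$-length at most $4\cdot2^iw$, and only $p_0$ and $p_N$ have odd degree in $Z_i$.

To each edge $xy$ of $Z_{i-1}$ attach the triangles $(x,y,\pi_iy)$ and $(x,\pi_iy,\pi_ix)$. They have size at most $4\cdot2^iw$. The connecting edges from $x$ to $\pi_ix$ cancel, because $\pi_i$ fixes both vertices of odd degree. So the boundaries of these triangles sum to $Z_{i-1}+Z_i$.

For $i=1$, at most $Cw/\delta$ of these triangles meet the levels in $J$, by the same count of indices as before. They have size at most $8w$, and we declare them fine. This completes (i).

The triangles with $i\ge2$ are coarse. A $\rho$-ball of radius $4r$ is covered by $C$ sets of $\rho$-diameter less than $r$, obtained by subdividing the coordinates and the range of $f$. Hence $Z_i$ has bounded degree for $i\ge1$. By Lemma 3(iii), it has at most $C(2^iw)^{-n}$ edges. For $n\ge3$, the coarse triangles therefore have

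$$
\sum r^2\le C\sum_{i\ge1}(2^iw)^{2-n}\le Cw^{2-n}.
$$

Stop at the last $i$ with $4\cdot2^iw\le r_0$, and set $Z=Z_i$. This sum has at most $C$ edges. $\square$

### 4.4. Existence of Short SCFO Sequences

**Theorem 3 (Bound on the Travel Cost).** For every plant, every $R$, and all sufficiently small $\delta$, we have $V(p_N)\le C\delta^{-2+1/n}$.

*Proof.* If $n=1$, then $P$ is an injective path in $[0,1]$, so its length is at most $1$. By (8), short descending moves along $P$ cost at most $33/\delta$ per unit length. Hence $V(p_N)\le33/\delta$.

Let $n\ge2$. Put $D=C_2w^2/\delta^2$, where $C_2\ge\max\{1,2C_1\}$ is a constant chosen below. Since $w^2\ge\delta$, we have $D\ge1/\delta$.

*Windows.* The function $V\circ p$ is finite and continuous, and it vanishes at the top level $f(u_0)$. Let $q=\lfloor V(p_N)/(5D)\rfloor$. For $i=1,\dots,q$, let $t_i$ be the highest level with $V(p(t_i))=5Di$. By (9), the successive levels $f(u_0),t_1,t_2,\dots$ decrease by at least $10w^2$.

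Put $J_i=[t_i,t_i+w^2]$. By (9) and the choice of $t_i$,

$$
5Di-D/2\le V(p(t))\le5Di\quad\text{for } t\in J_i.
$$

Choose a Lipschitz nonincreasing function $A$ with $A=5Di$ on $J_i$, and define $W$ and $\Psi$ as in Lemma 5. Then $|W|\le D/2$ on $p(J_i)$.

Call $i$ *linked* if some point $y_i$ on an edge of $Z$ has $f(y_i)\in J_i$ and $|W(y_i)|<D$. We count the linked and unlinked indices separately.

*At most $C/w$ indices are linked.* The edges of $Z$ have bounded total length, so they are covered by $C/w$ sets of Euclidean diameter at most $w$. Suppose that $y_i$ and $y_j$, with $i<j$, lie in the same set. Then

$$
h=f(y_i)-f(y_j)\ge9w^2\ge\|y_i-y_j\|^2,
$$

so $\rho(y_i,y_j)=\sqrt h\le r_0$. By Lemma 2, the edge from $y_i$ to $y_j$ has speed at most $2\sqrt h$, descends at rate at least $h/2$, and has slack at least $\sqrt{\delta h\lambda(1-\lambda)}$. Subdividing it finely gives

$$
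V(y_j)-V(y_i)\le\int_0^1\Big(8+\frac{2}{\sqrt{\delta\lambda(1-\lambda)}}\Big)\,d\lambda=8+\frac{2\pi}{\sqrt\delta}\le D.
$$

But both indices are linked, so $V(y_j)-V(y_i)>3D$. Each set therefore contains at most one $y_i$.

*An unlinked index forces a rectangle to be covered.* Let $i$ be unlinked. Take a point $\zeta=(t,v)\in J_i\times(D/2,D)$, where $t$ is not one of the finitely many values $f(p_k)$. We claim that $\zeta$ lies in the image under $\Psi$ of a triangle from Lemma 6.

Suppose it does not. Identify $\mathbb R^2$ with $\mathbb C$, and fix a branch of $\xi\mapsto\sqrt{\xi-\zeta}$ off the ray that points vertically down from $\zeta$. No vertex is mapped to this ray. Give an edge parity $1$ if continuing the square root along its image changes the branch, and parity $0$ otherwise. The three sides of each triangle have total parity $0$, since $\Delta$ is simply connected. Hence $P+Z$ has total parity $0$.

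The edges of $Z$ miss the ray, because $|W|=D>v$ at their points of level $t$. Exactly one edge of $P$ meets level $t$. Along that edge $f$ is strictly decreasing, and its image crosses the ray once, at height at most $D/2<v$. So $P+Z$ has total parity $1$. This contradiction proves the claim.

*At most $C/w$ indices are unlinked.* The rectangles $J_i\times(D/2,D)$ are disjoint, and each has area $w^2D/2$.

Suppose $n\ge3$. By Lemmas 5(i) and 6(i), the fine triangles cover an area of at most

$$
Cw^3\sqrt D/\delta=CC_2^{-1/2}\,w^2D
$$

in each rectangle. Fix $C_2$ so that this is at most $w^2D/4$. The coarse triangles must then cover an area of at least $w^2D/4$ in each unlinked rectangle. By Lemmas 5(i) and 6(ii), their images have total area at most $Cw^{2-n}\sqrt D$.

If $n=2$, all triangles lie in $\Omega_{2\delta}$. Lemma 5(ii) bounds the area of the union of their images by $C\sqrt D$, which is again $Cw^{2-n}\sqrt D$.

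In both cases, since $w^n=\delta$, the number of unlinked indices is at most

$$
\frac{Cw^{2-n}\sqrt D}{w^2D}=\frac{C}{\delta\sqrt D}\le\frac Cw.
$$

Altogether $q\le C/w$, and so

$$
V(p_N)\le5D(q+1)\le Cw/\delta^2=C\delta^{-2+1/n}.\qquad\square
$$

Take $\delta=c\varepsilon$, so that $p_N$ is an $\varepsilon$-KKT point by Lemma 3(i). Theorem 3 and Lemma 4 then give the upper bound, and Theorem 1 is proved.

*Remarks*

- The sequence from Lemma 4 has gain $K_k=1$, and its targets already satisfy (2). With small enough projection parameters, the projection and filter of Bunin et al. (2013) leave these targets unchanged. The admissible parameters may depend on the plant. We make no claim about their automatic rule for choosing large parameters.
- The upper bound allows curved hard constraints, while the lower bound uses only the box. Under A3, certifying feasibility therefore does not raise the worst-case order beyond that of certifying descent.

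## 5. Conclusions

Under the SCFO, exact knowledge of a plant with $n$ inputs improves the classical worst-case bound $\varepsilon^{-2}$ by a factor of order $\varepsilon^{1/n}$, and no more. Both halves of the proof find the same structure: about $\varepsilon^{-1/n}$ obstacles, each costing about $\varepsilon^{-2+2/n}$ experiments. By Corollary 1, no other way of guaranteeing a nonincreasing cost can do better. In this sense the SCFO are optimal up to a constant factor.

The guarantee itself is expensive. With two inputs and box constraints, an algorithm with no model needs only $O(\varepsilon^{-1/2})$ experiments if it may test worse points. An algorithm with an exact model needs order $\varepsilon^{-3/2}$ in the worst case if it must certify every improvement.

Our upper bound shows that short certified sequences exist, and it uses the whole plant to find them. Whether a monotone method that learns only from its own experiments can attain the exponent $2-1/n$ for $n\ge2$ remains open.

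## References

Bubeck, S., & Mikulincer, D. (2020). How to trap a gradient flow. *Conference on Learning Theory*. arXiv:2001.02968.

Bunin, G. A., François, G., & Bonvin, D. (2013). Sufficient conditions for feasibility and optimality of real-time optimization schemes – I. Theoretical foundations. arXiv:1308.2620.

Bunin, G. A., François, G., & Bonvin, D. (2014). Feasible-side global convergence in experimental optimization. arXiv:1406.4063.

Carmon, Y., Duchi, J. C., Hinder, O., & Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 71–120.

Evans, L. C., & Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.

Federer, H., & Fleming, W. H. (1960). Normal and integral currents. *Annals of Mathematics*, 72, 458–520.

Guo, B., Jiang, Y., Ferrari-Trecate, G., & Kamgarpour, M. (2023). Safe zeroth-order optimization using quadratic local approximations. arXiv:2303.16659.

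Guth, L. (2009). Minimax problems related to cup powers and Steenrod squares. *Geometric and Functional Analysis*, 18, 1917–1987.

Hollender, A., & Zampetakis, M. (2023). The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157.

Ou, W., Paudice, A., & Wang, X. (2026). Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

Usmanova, I., As, Y., Kamgarpour, M., & Krause, A. (2022). Log barriers for safe black-box optimization with application to safe reinforcement learning. arXiv:2207.10415.

Vavasis, S. A. (1993). Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3, 60–80.

Zhou, H., Liu, C., & Suzuki, T. (2026). Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

## Appendix

### Proof of Lemma 1

Put $r_1=\sigma/(4L)$. Take a smooth partition of unity $\{\chi_i\}$ made of lattice translates of one function whose support has diameter at most $r_1$. If the support of $\chi_i$ is within distance $r_1$ of $\Omega_0$, choose a feasible point $z_i$ within that distance of it, and let $v_i$ be the vector given by A3 at $z_i$. Otherwise put $v_i=0$. Define

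$$
\nu=\frac2\sigma\sum_i\chi_iv_i.
$$

Let $y$ be as in the lemma, with $g_j(y)\ge-\sigma/2$. If $\chi_i(y)>0$, then $\|y-z_i\|\le2r_1$. It follows that $g_j(z_i)\ge-\sigma$, and so

$$
\nabla g_j(y)^Tv_i\le-\sigma+2Lr_1=-\sigma/2.
$$

This proves (i).

For (ii), if $g_j(y)\ge-\sigma/2$, then

$$
g_j(y+b\nu(y))\le-a+b/4-b+Cb^2.
$$

Otherwise $g_j(y+b\nu(y))\le-\sigma/2+Cb$. Both bounds are at most $-a-b/2$ when $b_1$ is small. We apply them first to the affine box constraints, which shows that the new point lies in $\mathcal I$, and then to the remaining constraints.

For (iii), we may assume $a\le\sigma/4$. Along the flow of $\nu$, the slack increases at a rate between $1$ and $C$ as long as $0<s<\sigma/2$. Starting from the layer $\{0<s\le a\}$, this remains true up to a constant time $t_0>0$. The images of the layer at the times $0,2a,4a,\dots$ not exceeding $t_0$ are therefore disjoint subsets of $\mathcal I$. Since $D\nu$ is bounded, each has at least a constant fraction of the volume of the layer. There are at least $t_0/(2a)$ of them, which proves (iii). $\square$

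### Proof of Lemma 2

Choose $r_0\le\min\{1,r_1\}$ so that $b\le b_1$ on all triangles of size at most $r_0$. Taylor's theorem at $y$ gives

$$
g_j(y)\le\sum_i\lambda_ig_j(x_i)+\frac L2\sum_i\lambda_i\|x_i-y\|^2.
$$

Since $\sum_i\lambda_i\|x_i-y\|^2=\sum_{i<k}\lambda_i\lambda_k\|x_i-x_k\|^2$, we get $s(y)\ge2\delta-b/4$. By Lemma 1(ii),

$$
s(X(\lambda))\ge2\delta+b/2\ge2\delta+\lambda_i\lambda_j\,\rho(x_i,x_j)^2.
$$

The arithmetic–geometric mean inequality now gives (i).

As a function of $\lambda$, the point $y$ is affine with derivative $O(r)$. The function $b$ and its first two derivatives are $O(r^2)$. Hence $\|DX\|\le Cr$ and $\|D^2X\|\le Cr^2$. The chain rule gives $\|\nabla^2F\|\le C'\eta r^2$, with $C'$ independent of $\eta$. The values of $F$ at the vertices differ by at most $r^2$, so $\|\nabla F\|\le Cr^2$ as well. This proves (ii).

On an edge with $\rho=\rho(x,y)$, the same computation gives $\|X'\|\le\rho+C\rho^2$, which is at most $2\rho$ for small $r_0$. It also gives $|F''|\le C'\eta\rho^2$, which is at most $\rho^2/64$ for small $\eta$. The mean of $F'$ over $[0,1]$ is $-h$. If $h\ge\rho^2/32$, then

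$$
F'\le-h+\rho^2/64\le-h/2,
$$

which proves (iii). $\square$
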